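\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{mdframed}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assume}{Assumption}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\setlist[enumerate]{label=\textup{(\roman*)}}
\numberwithin{equation}{section}

\newcommand{\sR}{\mathbb{R}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sY}{\mathcal{Y}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sol}{\mathbb{S}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\Lb}{\mathcal{L}_{\beta}}

\title{A short convergence proof for a time rescaled primal-dual dynamical system with vanishing damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

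\maketitle

\begin{abstract}
We give a short proof of the convergence theorems of Hulett and Nguyen for a time rescaled second-order system that minimizes a smooth convex function under linear equality constraints in Hilbert spaces. The usual energy inequality remains valid when its reference point is an arbitrary primal-dual pair, feasible or not, and it yields a vanishing upper bound for the gap relative to that pair. Weak cluster points of the trajectory are then saddle points by definition. This replaces the analysis of the gradient, the feasibility measure and the dual variable, which is the longest part of the earlier proofs. The convergence rates follow by choosing the reference point. Our proof of weak convergence needs neither a Lipschitz continuous gradient nor strict inequalities between the parameters, so it also covers the critical damping $\alpha=3$.
\end{abstract}

\noindent\textbf{Key Words.} Augmented Lagrangian, primal-dual dynamical system, vanishing damping, time rescaling, gap function, convergence rate, trajectory convergence
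\vspace{1ex}

\noindent\textbf{AMS subject classification.} 37N40, 46N10, 65K10, 90C25

\section{Introduction}

\subsection{Problem statement and motivation}

The subject of this paper is the linearly constrained problem
\begin{equation}\label{pb}
\begin{array}{rl}
\min & f(x),\\
\textrm{subject to} & Ax=b,
\end{array}
\end{equation}
under the standing hypotheses
\begin{equation}\label{hypo}
\begin{cases}
A\colon\sX\to\sY \textrm{ is a bounded linear map between real Hilbert spaces, and } b\in\sY;\\
f\colon\sX\to\sR \textrm{ is convex and of class } C^1;\\
\textrm{problem \eqref{pb} has at least one primal-dual solution.}
\end{cases}
\end{equation}

Su, Boyd, and Cand\`es \cite{SBC} modelled Nesterov's accelerated method by the equation
\begin{equation}\label{AVD}\tag{AVD}
\ddot x(t)+\frac{\alpha}{t}\dot x(t)+\nabla f(x(t))=0,
\end{equation}
whose function values converge at the rate $\bO(1/t^2)$ when $\alpha\ge3$. For $\alpha>3$, weak convergence of its trajectories is due to Attouch, Chbani, Peypouquet, and Redont \cite{ACPR} and to May \cite{May}. Jang and Ryu \cite{JR} settled the case $\alpha=3$; see also Bo\c{t}, Fadili, and Nguyen \cite{BFN} for the algorithm in Hilbert spaces. Attouch, Chbani, and Riahi \cite{ACR} showed that a factor $\delta(t)$ in front of the gradient changes the rate to $\bO(1/(t^2\delta(t)))$.

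A primal-dual version of \eqref{AVD} for problem \eqref{pb} was introduced by Zeng, Lei, and Chen \cite{ZLC} and generalized in \cite{HHF,ACFR}. Bo\c{t} and Nguyen \cite{BN} proved that its trajectories converge weakly when $\alpha>3$ and $\nabla f$ is Lipschitz continuous. Hulett and Nguyen \cite{HN} extended this theorem, along with the convergence rates, to the time rescaled system \eqref{ds} below. More recently, He, Huang, Xiao, and Fang \cite{HHXF} gave a shorter argument, the simplest we know of, which allows $\alpha=3$ and a merely continuous gradient. It relies on compactness and is confined to finite dimensions. In all three papers, most of the work goes into showing that cluster points are solutions, by proving separately that $Ax(t)$, $\nabla f(x(t))$ and $A^*\lambda(t)$ converge in norm.

We show that none of these three limits is needed. Let $\Lb$ be the augmented Lagrangian. The standard energy computation gives, for \emph{every} pair $(y,\mu)\in\sX\times\sY$,
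\begin{equation}\label{intro:gap}
\Lb(x(t),\mu)-\Lb(y,\lambda(t))\le\frac{K(y,\mu)}{\theta^2t^2\delta(t)}\qquad\forall t\ge t_0,
\end{equation}
where $\theta$ is a parameter of the system and $K(y,\mu)$ is a finite constant. At a weak cluster point, \eqref{intro:gap} becomes the definition of a saddle point. This leads to the weak convergence theorem \cite[Theorem 4.9]{HN}, in Hilbert spaces and under weaker assumptions (Theorem \ref{thm:conv}). Its proof uses only Lemmas \ref{lem:gap}, \ref{lem:energy} and \ref{lem:comp} and Theorem \ref{thm:gap}, each of which takes a few lines. The rates of \cite[Theorems 3.3 and 4.7]{HN} follow from particular choices of $(y,\mu)$ (Theorems \ref{thm:rates} and \ref{thm:grad}).

Several ingredients are borrowed. The energy is that of \cite{BN,HN}. Energies with a free reference multiplier and a feasible primal reference point appear in \cite{BN} and in Wang and Peypouquet \cite[Section 4.3]{WP}. The comparison argument in Theorem \ref{thm:gap}(ii) is used by He \cite[proof of Theorem 3.1]{He}, for a related system and the reference point $(x_*,0)$, to bound the objective value. Identifying cluster points through a gap bound is classical for ergodic averages; see, for instance, Chambolle and Pock \cite{CP}. Uniqueness of the cluster point comes from subtracting two energies, an idea of Jang and Ryu \cite{JR} that was adapted to primal-dual systems in \cite{HHXF}. What we add is the use of \emph{infeasible} reference points for this system, which makes the gap argument available for the trajectory itself.

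\subsection{Notations and standard facts}

We equip $\sH:=\sX\times\sY$ with the product inner product and write its elements as $z=(x,\lambda)$ and $u=(y,\mu)$. Results of \cite{HN} are numbered as in the arXiv version of September 2022.

We use three textbook facts about Hilbert spaces \cite{BC}. Continuous convex functions are weakly sequentially lower semicontinuous. A bounded trajectory with at most one weak sequential cluster point as $t\to+\infty$ converges weakly. Finally, if $f$ is convex and $\nabla f$ is $\ell$-Lipschitz continuous, then
\begin{equation}\label{lip}
\frac1{2\ell}\|\nabla f(x)-\nabla f(y)\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\frac\ell2\|x-y\|^2\qquad\forall x,y\in\sX.
\end{equation}
The last fact enters only in Theorem \ref{thm:grad}.

\section{The primal-dual dynamical setting}

\subsection{Augmented Lagrangian and gap function}

For $\beta\ge0$, the Lagrangian and the augmented Lagrangian of \eqref{pb} are
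\[
\Lag(x,\lambda):=f(x)+\langle\lambda,Ax-b\rangle,\qquad
\Lb(x,\lambda):=\Lag(x,\lambda)+\frac\beta2\|Ax-b\|^2.
\]
The primal-dual solutions are the saddle points of $\Lag$. They form the set
\begin{equation}\label{kkt}
\sol=\{(x_*,\lambda_*)\in\sH:\ \nabla f(x_*)+A^*\lambda_*=0,\ Ax_*=b\},
\end{equation}
and on $\sol$ the value $f(x_*)$ equals the optimal value $f_*$ of \eqref{pb}.

To an arbitrary reference point $u=(y,\mu)\in\sH$ we attach the \emph{gap function}
\[
G_u\colon\sH\to\sR,\qquad G_u(z):=\Lb(x,\mu)-\Lb(y,\lambda).
\]
It is convex and of class $C^1$, it satisfies $G_u(z)=-G_z(u)$ and $G_u(u)=0$, and
\begin{equation}\label{gradG}
\nabla G_u(z)=\bigl(\nabla f(x)+A^*\mu+\beta A^*(Ax-b),\ b-Ay\bigr).
\end{equation}
The next lemma restates two known facts in this notation (for the second, compare \cite[Proposition A.4]{BN}).

\begin{lem}\label{lem:gap}
Let $u,u'\in\sH$.
\begin{enumerate}
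\item We have $u\in\sol$ if and only if $G_u\ge0$ on $\sH$.
\item If $u,u'\in\sol$, then $G_u=G_{u'}$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The convex function $G_u$ vanishes at $u$, so it is nonnegative exactly when $\nabla G_u(u)=0$. By \eqref{kkt} and \eqref{gradG}, this means $u\in\sol$.

(ii) By (i), $0\le G_{u'}(u)=-G_u(u')\le0$. Thus the nonnegative functions $G_u$ and $G_{u'}$ both vanish at $u$, and hence so do their gradients. Their difference is affine, so it is zero.
\end{proof}

\subsection{The time rescaled system with vanishing damping}

Given $t_0,\alpha,\theta>0$ and a rescaling function $\delta$, the system of \cite{HN} is
\begin{mdframed}
\begin{equation}\label{ds}
\begin{dcases}
\ddot x(t)+\frac\alpha t\dot x(t)+\delta(t)\nabla_x\Lb\bigl(x(t),\lambda(t)+\theta t\dot\lambda(t)\bigr)=0,\\
\ddot\lambda(t)+\frac\alpha t\dot\lambda(t)-\delta(t)\nabla_\lambda\Lb\bigl(x(t)+\theta t\dot x(t),\lambda(t)\bigr)=0.
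\end{dcases}
\end{equation}
\end{mdframed}
From now on, $z=(x,\lambda)\colon[t_0,+\infty)\to\sH$ is any $C^2$ solution of \eqref{ds}, and $z_*=(x_*,\lambda_*)$ is any element of $\sol$. We often omit the argument $t$.

Define $J(x,\lambda):=(A^*\lambda,-Ax)$, so that $\langle Jv,v\rangle=0$ for all $v\in\sH$, and put
\[
v_u(t):=z(t)-u+\theta t\dot z(t).
\]
By \eqref{gradG}, the reference point cancels in the sum
\[
\nabla G_u(z)+Jv_u=\bigl(\nabla f(x)+A^*(\lambda+\theta t\dot\lambda)+\beta A^*(Ax-b),\ b-A(x+\theta t\dot x)\bigr).
\]
Consequently, for every $u\in\sH$, the system \eqref{ds} can be written as
\begin{equation}\label{ds:u}
\ddot z+\frac\alpha t\dot z+\delta\bigl(\nabla G_u(z)+Jv_u\bigr)=0.
\end{equation}

\section{Convergence rates via arbitrary reference points}

The following conditions, which are those of \cite[Assumption 1]{HN}, are in force for the rest of the paper.

\begin{mdframed}
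\begin{assume}\label{as:1}
The function $\delta\colon[t_0,+\infty)\to(0,+\infty)$ is of class $C^1$, and
\[
\alpha\ge3,\qquad\beta\ge0,\qquad\frac1{\alpha-1}\le\theta\le\frac12,\qquad
\sup_{t\ge t_0}\frac{t\dot\delta(t)}{\delta(t)}\le\frac{1-2\theta}{\theta}.
\]
\end{assume}
\end{mdframed}
With $\tau(t):=\theta^2t^2\delta(t)$, they give
\[
\xi:=\theta(\alpha-1)-1\ge0
\qquad\textrm{and}\qquad
a(t):=\frac1{\theta t}-\frac{\dot\tau(t)}{\tau(t)}
=\frac1t\left(\frac{1-2\theta}\theta-\frac{t\dot\delta(t)}{\delta(t)}\right)\ge0.
\]

\subsection{The energy function}

For $u\in\sH$ and $t\ge t_0$, let
\[
\E_u(t):=\tau(t)G_u(z(t))+Q_u(t),\qquad\textrm{where}\qquad
Q_u(t):=\frac12\|v_u(t)\|^2+\frac\xi2\|z(t)-u\|^2\ge0.
\]
We abbreviate $\E_0:=\E_{z_*}(t_0)$.

\begin{lem}\label{lem:energy}
For every $u\in\sH$, we have on $[t_0,+\infty)$
\begin{equation}\label{energy}
\dot\E_u\le-a\tau G_u(z)=a\,(Q_u-\E_u).
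\end{equation}
In particular, $\E_u$ is nonnegative and nonincreasing when $u\in\sol$.
\end{lem}

\begin{proof}
Equation \eqref{ds:u} gives $\dot v_u=(1+\theta)\dot z+\theta t\ddot z=-\xi\dot z-\theta t\delta\,(\nabla G_u(z)+Jv_u)$. Since $\langle Jv_u,v_u\rangle=0$ and $\theta t\delta=\tau/(\theta t)$,
\[
\dot Q_u=\langle v_u,\dot v_u\rangle+\xi\langle z-u,\dot z\rangle
=-\xi\theta t\|\dot z\|^2-\frac\tau{\theta t}\langle\nabla G_u(z),z-u\rangle-\tau\langle\nabla G_u(z),\dot z\rangle.
\]
The last term cancels when we add the derivative of $\tau G_u(z)$. By convexity and $G_u(u)=0$, we also have $\langle\nabla G_u(z),z-u\rangle\ge G_u(z)$. Therefore
\[
\dot\E_u\le\Bigl(\dot\tau-\frac{\tau}{\theta t}\Bigr)G_u(z)=-a\tau G_u(z).
\]
The final assertion follows from Lemma \ref{lem:gap}(i).
\end{proof}

For $u\notin\sol$ the energy may increase, but by \eqref{energy} it can do so only while it lies below $Q_u$. Since $Q_u$ is controlled by $Q_{z_*}$, this is enough for the key estimate.

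\begin{thm}\label{thm:gap}
Under Assumption \ref{as:1}:
\begin{enumerate}
\item the trajectory $z$ is bounded, and so is $t\mapsto t\dot z(t)$;
\item for every $u\in\sH$ and every $t\ge t_0$,
\begin{equation}\label{key}
G_u(z(t))\le\frac{K(u)}{\tau(t)},\qquad\textrm{where}\quad
K(u):=\max\bigl\{\E_u(t_0),\ 2\E_0+(1+\xi)\|u-z_*\|^2\bigr\}.
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
By Lemmas \ref{lem:gap}(i) and \ref{lem:energy}, $Q_{z_*}\le\E_{z_*}\le\E_0$.

(i) The function $\phi:=\|z-z_*\|^2$ satisfies $\phi+\theta t\dot\phi=\|v_{z_*}\|^2-\|\theta t\dot z\|^2\le2\E_0$, so it is bounded by Lemma \ref{lem:comp}. Hence $\theta t\dot z=v_{z_*}-(z-z_*)$ is bounded too.

(ii) Replacing $z_*$ by $u$ shifts both $v_{z_*}$ and $z-z_*$ by the constant vector $z_*-u$. Thus
\[
Q_u\le2Q_{z_*}+(1+\xi)\|u-z_*\|^2\le K(u).
\]
Now \eqref{energy} gives $\dot\E_u\le a\,(K(u)-\E_u)$, and Lemma \ref{lem:comp} yields $\tau G_u(z)\le\E_u\le K(u)$.
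\end{proof}

\subsection{Rates for the primal-dual gap, the feasibility measure and the objective value}

The constant
\[
C:=\sup\{K(u):\|u-z_*\|\le1\}
\]
is finite. Indeed, $u\mapsto Q_u(t_0)$ is bounded on bounded sets, and the differentiable concave function $u\mapsto G_u(z(t_0))=-G_{z(t_0)}(u)$ lies below its tangent at $z_*$. Note that $C$ depends on the trajectory only through its initial data.

\begin{thm}\label{thm:rates}
Under Assumption \ref{as:1}, for every $t\ge t_0$:
\begin{enumerate}
\item $\displaystyle 0\le\Lag(x(t),\lambda_*)-\Lag(x_*,\lambda(t))\le\frac{\E_0}{\theta^2t^2\delta(t)}$;
\item $\displaystyle\|Ax(t)-b\|\le\frac{C}{\theta^2t^2\delta(t)}$;
\item $\displaystyle|f(x(t))-f_*|\le\frac{\E_0+C\|\lambda_*\|}{\theta^2t^2\delta(t)}$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) As $z_*$ is a saddle point, $0\le\Lag(x,\lambda_*)-\Lag(x_*,\lambda)\le G_{z_*}(z)\le\E_{z_*}/\tau\le\E_0/\tau$.

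(ii) For $u=(x_*,\lambda_*+e)$ with $\|e\|\le1$, we have $G_u(z)=G_{z_*}(z)+\langle e,Ax-b\rangle\ge\langle e,Ax-b\rangle$. Apply \eqref{key} and take the supremum over $e$.

(iii) Use (i) and (ii) in the identity $f(x)-f_*=\Lag(x,\lambda_*)-\Lag(x_*,\lambda)-\langle\lambda_*,Ax-b\rangle$.
\end{proof}

\begin{rmk}
Part (i) is identical to \cite[Theorem 3.3(i)]{HN}. Parts (ii) and (iii) are stated there with a constant $2C_1$ in place of $C/\theta^2$, where $C_1$ involves suprema over the whole trajectory. As printed, that constant lacks a factor $1/\theta$. Remark \ref{rmk:const} proves the corrected version and shows that the printed one can fail.
\end{rmk}

\section{Weak convergence of the trajectory}

For the remaining results, we only need the right-hand side of \eqref{key} to tend to zero.

\begin{mdframed}
\begin{assume}\label{as:2}
Assumption \ref{as:1} holds, and $t^2\delta(t)\to+\infty$ as $t\to+\infty$.
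\end{assume}
\end{mdframed}
This is weaker than \cite[Assumption 2]{HN}. There, $\delta$ is nondecreasing (which forces $t^2\delta(t)\to+\infty$), $\nabla f$ is Lipschitz continuous, and the inequalities of Assumption \ref{as:1} other than $\beta\ge0$ are strict.

We first record the rates for the gradient and the dual variable. They play no part in the convergence proof.

\begin{thm}\label{thm:grad}
Let Assumption \ref{as:2} hold and let $\nabla f$ be $\ell$-Lipschitz continuous. Then each of
\[
\|\nabla f(x(t))-\nabla f(x_*)\|,\qquad\|A^*(\lambda(t)-\lambda_*)\|,\qquad\|\nabla f(x(t))+A^*\lambda(t)\|
\]
is $\bO\bigl(1/(t\sqrt{\delta(t)})\bigr)$ as $t\to+\infty$. In particular, each is $o\bigl(1/(\sqrt t\sqrt[4]{\delta(t)})\bigr)$, which is the rate of \cite[Theorem 4.7]{HN}.
\end{thm}

\begin{proof}
By \eqref{kkt}, $\Lag(x,\lambda_*)-\Lag(x_*,\lambda)=f(x)-f(x_*)-\langle\nabla f(x_*),x-x_*\rangle$. So \eqref{lip} and Theorem \ref{thm:rates}(i) give $\|\nabla f(x)-\nabla f(x_*)\|^2\le2\ell\E_0/\tau$.

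Next, let $u=(x_*-d,\lambda_*)$ with $\|d\|\le1$, and set $\kappa:=(\ell+\beta\|A\|^2)/2$. From \eqref{key} and $\Lb(x,\lambda_*)\ge f_*$, followed by \eqref{lip} and \eqref{kkt}, we get
\[
\frac C\tau\ge G_u(z)\ge f_*-f(x_*-d)+\langle A^*\lambda,d\rangle-\frac\beta2\|Ad\|^2
\ge\langle A^*(\lambda-\lambda_*),d\rangle-\kappa\|d\|^2.
\]
Once $\tau(t)\ge1$, letting $d$ range over the ball of radius $\tau^{-1/2}$ gives $\|A^*(\lambda-\lambda_*)\|\le(C+\kappa)\tau^{-1/2}$. By \eqref{kkt}, the third quantity is at most the sum of the first two. Finally, $\tau^{-1/2}=o(\tau^{-1/4})$.
\end{proof}

Here is the main theorem.

\begin{thm}\label{thm:conv}
Under Assumption \ref{as:2}, every solution $(x(t),\lambda(t))$ of \eqref{ds} converges weakly to an element of $\sol$ as $t\to+\infty$.
\end{thm}

\begin{proof}
The trajectory is bounded by Theorem \ref{thm:gap}(i). It therefore suffices to show that its weak sequential cluster points lie in $\sol$ and coincide.

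Suppose that $t_n\to+\infty$ and $z(t_n)\rightharpoonup\bar z$. For every $u\in\sH$, weak lower semicontinuity and \eqref{key} give
\[
-G_{\bar z}(u)=G_u(\bar z)\le\liminf_{n\to+\infty}G_u(z(t_n))\le0.
\]
Hence $\bar z\in\sol$ by Lemma \ref{lem:gap}(i).

Now let $u,u'\in\sol$ be two cluster points. Following \cite{JR,HHXF}, consider
\[
h(t):=\frac12\|z(t)-u\|^2-\frac12\|z(t)-u'\|^2=\Bigl\langle z(t)-\frac{u+u'}2,\,u'-u\Bigr\rangle.
\]
Since $G_u=G_{u'}$ by Lemma \ref{lem:gap}(ii), and $1+\xi=\theta(\alpha-1)$,
\[
\E_u-\E_{u'}=Q_u-Q_{u'}=(1+\xi)h+\theta t\dot h
=(1+\xi)\,\frac{\frac{d}{dt}\bigl(t^{\alpha-1}h\bigr)}{\frac{d}{dt}\,t^{\alpha-1}}.
\]
Both energies have finite limits by Lemma \ref{lem:energy}. By l'H\^opital's rule, in the form that only requires the denominator to tend to $+\infty$, the function $h=t^{\alpha-1}h/t^{\alpha-1}$ has a limit as well. This limit equals $-\frac12\|u-u'\|^2$ along a sequence of times for which $z\rightharpoonup u$, and $\frac12\|u-u'\|^2$ along one for which $z\rightharpoonup u'$. Thus $u=u'$.
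\end{proof}

\begin{rmk}
The earlier proofs also start from Lemma \ref{lem:energy}, with $u\in\sol$, and allowing a general $u$ does not lengthen that computation. They differ from ours in how cluster points are identified.
\begin{itemize}
\item \textit{In Hilbert spaces}, \cite{HN}, following \cite{BN}, uses the feasibility rate, integral estimates for the velocity and the gradient, and two further differential inequalities. These lead to the integrability of $t\delta(t)\|A^*(\lambda(t)-\lambda_*)\|^2$, which is then converted into pointwise decay (Proposition 4.2 to Theorem 4.7 there).
\item \textit{In finite dimensions}, \cite{HHXF} uses the feasibility rate, the velocity rate and an integral estimate for a Bregman distance. Two compactness arguments give the convergence of $\nabla f(x(t))$, and the integration of a linear equation gives that of $A^*\lambda(t)$ (Theorem 2.1 and Lemmas 2.1--2.3 there).
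\end{itemize}
Theorem \ref{thm:gap}(ii) replaces each of these chains. In particular, the trajectory convergence obtained in \cite{HHXF} for $\alpha=3$ and for non-Lipschitz gradients holds, in the weak topology, in arbitrary Hilbert spaces.
\end{rmk}

\begin{rmk}
Take $A=0$, $b=0$ and $\theta=1/(\alpha-1)$ with $\alpha\ge3$. Theorem \ref{thm:conv} then shows that the solutions of $\ddot x+\frac\alpha t\dot x+\delta\nabla f(x)=0$ converge weakly to minimizers of $f$ whenever $t\dot\delta(t)\le(\alpha-3)\delta(t)$ and $t^2\delta(t)\to+\infty$. This contains the unconstrained convergence statement of \cite[Remark 4.10]{HN}.
\end{rmk}

\appendix

\section{Appendix}

Our only auxiliary result is an elementary form of Gr\"onwall's inequality.

\begin{lem}\label{lem:comp}
Let $c\colon[t_0,+\infty)\to[0,+\infty)$ be continuous and let $M\in\sR$. If a $C^1$ function $\phi\colon[t_0,+\infty)\to\sR$ satisfies $\dot\phi\le c\,(M-\phi)$, then $\phi(t)\le\max\{\phi(t_0),M\}$ for all $t\ge t_0$.
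\end{lem}

\begin{proof}
Let $m(t):=\exp\int_{t_0}^tc(s)\,ds\ge1$. The function $m\,(\phi-M)$ has a nonpositive derivative, so $\phi(t)-M\le(\phi(t_0)-M)/m(t)\le\max\{\phi(t_0)-M,0\}$.
\end{proof}

The following remark serves only to compare constants with \cite{HN}. Nothing above depends on it.

\begin{rmk}\label{rmk:const}
The bound printed in \cite[Theorem 3.3(ii)]{HN} is $t^2\delta(t)\|Ax(t)-b\|\le2C_1$, with
\[
C_1:=\sup_{t\ge t_0}t\|\dot\lambda(t)\|+(\alpha-1)\sup_{t\ge t_0}\|\lambda(t)-\lambda_*\|+t_0^2\delta(t_0)\|Ax(t_0)-b\|+t_0\|\dot\lambda(t_0)\|.
\]
This number is finite by Theorem \ref{thm:gap}(i). We check that the bound holds with $2C_1/\theta$, starting, as in \cite{HN}, from the dual equation. Put
\[
g:=\theta t^2\delta\,(Ax-b),\qquad q:=t\dot\lambda+(\alpha-1)(\lambda-\lambda_*),\qquad M:=\sup_{t\ge t_0}\|q(t)\|.
\]
The second equation of \eqref{ds} reads $\dot q=\dot g+ag$. For $\|e\|\le1$, the function $\phi:=\langle e,g-q\rangle$ therefore satisfies $\dot\phi=-a(\phi+\langle e,q\rangle)\le a(M-\phi)$. Lemma \ref{lem:comp} gives $\|g-q\|\le\|g(t_0)\|+M$, and so $\|g\|\le\|g(t_0)\|+2M\le2C_1$. Hence $C/\theta^2$ may be replaced by $2C_1/\theta$ in Theorem \ref{thm:rates}(ii) and (iii).

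To see that $2C_1$ does not suffice, take $\theta<1/6$, $\alpha\ge1+1/\theta$ and $\delta(t)=t^{1/\theta-2}$, so that $a=0$. Take $\sX=\sY=\sR$, $f=0$, $A=1$ and $b=0$, and start from $z(t_0)=z_*=(0,0)$ with $\dot z(t_0)=(1,0)$. Then $g=q$, and $M>0$ because $\dot g(t_0)\ne0$. Integrating $\frac d{dt}(t^{\alpha-1}\lambda)=t^{\alpha-2}q$ gives $(\alpha-1)|\lambda|\le M$. It follows that $t|\dot\lambda|\le2M$ and $C_1\le3M$, whereas
\[
\sup_{t\ge t_0}t^2\delta(t)|Ax(t)-b|=\frac M\theta>6M\ge2C_1.
\]
\end{rmk}

\end{document}
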